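\documentclass[letterpaper,10pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\I}{\mathbb{I}}
\newcommand{\G}{\mathbf{G}}
\newcommand{\m}{\mathbf{m}}
\newcommand{\x}{\mathbf{x}}
\newcommand{\y}{\mathbf{y}}
\newcommand{\z}{\mathbf{z}}
\newcommand{\w}{\mathbf{w}}
\newcommand{\e}{\mathbf{e}}
\newcommand{\vv}{\mathbf{v}}
\newcommand{\B}{\mathcal{B}}

\title{The Error Exponent of Optimized Random Tree Codes on Binary-Input Symmetric Channels Under Computationally Limited Sequential Decoding}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In this paper, we sharpen the achievability result of Bac{\i}no\u{g}lu for random tree codes under stack decoding with a hard limit $L$ on the number of node checks, and we prove matching converses. For binary additive-noise channels with arbitrary memory and receiver side information, we give an explicit decoding measure that brings the stack decoder within a factor $1+\delta$ of the ensemble error probability of any causal tree search. The price is a factor $2^{O(\sqrt n)}$ in the limit, for blocklength $n$ and fixed $\delta$. For memoryless binary-input symmetric channels and $L=2^{n\lambda}$, we determine the error exponent of the ensemble, optimized over the branching structure and the measure, at every rate $R$ below capacity that is not a multiple of $\lambda$. Near capacity it equals $\min_{0\le j<R/\lambda}E_{\rm sp}(R-j\lambda)/(j+1)$, where $E_{\rm sp}$ is the sphere-packing exponent, and no tree code has a larger exponent under causal search. Below the cutoff rate and for small $\lambda$, suitable linear tree codes are exponentially better than the optimized ensemble.
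\end{abstract}

\section{Introduction}
A sequential decoder with a finite budget can fail in two ways: it can prefer a wrong message, or it can exhaust the budget. The branching structure of the code trades one failure against the other. Message bits that enter the tree early are well protected, but they create many paths before the channel has given enough evidence to discard any of them.

Bac{\i}no\u{g}lu \cite{Bac} formulated this tradeoff for irregular random linear tree codes and a stack decoder that gives up after $L$ node checks. His main theorem bounds the error probability by a functional $D_{\rm E}[s,d]$ of the tree structure $s$ and the decoding measure $d$, and he posed the problem of finding its minimum $D^*_{\rm E}(n,k,L)$. The structure is optimized in \cite{Bac} by a greedy heuristic, and the optimization of the measure is left open. Moreover, the computable relaxations of $D_{\rm E}[s,d]$ given there are all at least $1/L$.

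In this paper, we prove a new bound for the same ensemble and the same algorithm, on binary additive-noise channels with side information (Theorem~\ref{thm:bound}). It uses a measure that tests the hypothesized noise on every window between branching times, and it can be much smaller than $1/L$. Up to a subexponential factor in $L$, this measure is within a factor $1+\delta$ of every decoder that searches the tree causally (Theorem~\ref{thm:measure}). A shortest-path recursion gives a structure that is optimal up to a polynomial factor in the error probability and a subexponential factor in $L$ (Theorem~\ref{thm:structure}). For memoryless symmetric channels, rate $R$ and $L=2^{n\lambda}$ with $R/\lambda$ not an integer, we then find the exact exponent of $D^*_{\rm E}(n,k,L)$ (Theorem~\ref{thm:exponent}). Near capacity, this exponent is optimal among all tree codes under causal search. Below the cutoff rate and for small $\lambda$, we exceed it, so that we improve exponentially on every bound obtainable from the main theorem of \cite{Bac} (Theorem~\ref{thm:consequences}).

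The closest earlier results concern trees of constant rate. At tree rate $E_0(\rho)/\rho$, where $E_0$ is Gallager's function, the computation has a Pareto tail of exponent $\rho$ \cite{Savage,JB,Jelinek}; see \cite{HA,Bal} for linear codes. Terminating such a tree as in \cite{Forney} gives the exponent $\min\{\rho\lambda,E_0(\rho)-\rho R\}$ for $0<\rho\le1$. For $R$ near the capacity $C$, this reaches the random coding exponent at $\lambda\sim(C-R)/2$. We show that the true threshold for tree codes is strictly smaller and behaves as $(\sqrt2-1)(C-R)$. Branching profiles are optimized for expected complexity in coded compressed sensing \cite{ACN}, and ensemble-tight exponents for guessing decoders with abandonment \cite{GRAND} are found in \cite{TJ}. Guessing decoders and the tail-biting schemes of \cite{Kud} use other models of computation, and our converses do not apply to them.

Several of our tools are borrowed. Discarding paths by threshold tests goes back to Wozencraft \cite{Woz}. Viewing a sequential decoder as a list decoder on one window is the idea of Jacobs and Berlekamp \cite{JB}, and the connection with guessing is due to Ar{\i}kan \cite{Arikan}. Linear dependence is handled by counting vectors in a span, as in the list decoding of linear codes \cite{ZP}, and the expurgation step is Gallager's \cite{Gallager}. The formula for the exponent comes from imposing the constraints of all windows together and solving them exactly.

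Section~\ref{sec:desc} describes the codes, channels and decoders. Section~\ref{sec:main} contains the results and their proofs. Section~\ref{sec:num} gives numerical examples, and Section~\ref{sec:conc} lists what remains open.

\section{Descriptions}
\label{sec:desc}
Logarithms are in base $2$, $\I_{\{\cdot\}}$ is an indicator, and $[a]_{\le1}=\min\{a,1\}$.

\subsection{Encoding}
A \emph{tree structure} is a non-decreasing function $s:\{1,\dots,n\}\to\{1,\dots,k\}$ with $s(n)=k$. We set $s(0)=0$ and $s(n+1)=k$. A \emph{tree code} with structure $s$ is any map, linear or not, from messages $\m\in\{0,1\}^k$ to codewords $\x\in\{0,1\}^n$ in which $\x_t$ depends only on $\m_{1:s(t)}$. The message is always uniform. The \emph{random tree code} of \cite{Bac} is $\x=\G\m$ over $\mathbb F_2$, where the entries $\G_{ti}$ with $i\le s(t)$ are independent fair bits and the other entries are zero. An \emph{ensemble error probability} is an average over $\G$.

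Let
\[
\B=\{t:\ 0\le t<n,\ s(t+1)>s(t)\}
\]
be the set of times just before a branching; note that $0\in\B$. For $t\in\B\cup\{n\}$, a \emph{node of depth $t$} is a word $\vv\in\{0,1\}^{s(t)}$. It determines the first $t$ coded bits $\x_{1:t}(\vv)$. A node of depth $t\in\B$ has $2^{s(t+1)-s(t)}$ children, and the nodes of depth $n$ are terminal. We will need the following property of the ensemble.

\begin{lemma}
\label{lem:span}
Fix $t\in\B\cup\{n\}$, a word $\e\in\{0,1\}^t$, a set $S\subseteq\{0,1\}^t$ and a subspace $V\subseteq\mathbb F_2^k$. Let $u$ range over the elements of $\B\cup\{n\}$ with $u\le t$. Suppose that a uniformly random continuation of any prefix of length $u$ lies in $S$ with probability at most $a_u$. Then, given $(\G\vv')_{\vv'\in V}$, the expected number of nodes $\vv$ of depth $t$ with $\e\oplus\x_{1:t}(\vv)\in S$ is at most
\[
|V|\sum_u2^{s(t)-s(u)}a_u .
\]
\end{lemma}
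\begin{proof}
For a node $\vv$, let $u$ be the largest integer in $[0,t]$ such that $\vv_{1:s(u)}$ is a prefix of a vector in $V$. Either $u=t$ or $s(u+1)>s(u)$, so $u\in\B\cup\{n\}$. The first $u$ coded bits of $\vv$ are fixed by the conditioning. For $u<i\le t$, the word $\vv_{1:s(i)}$ lies outside the projection of $V$ on the first $s(i)$ coordinates, so the $i$th coded bit is conditionally fair. The rows of $\G$ remain independent under the conditioning. Hence $\vv$ is counted with probability at most $a_u$. At most $|V|2^{s(t)-s(u)}$ nodes have a given value of $u$.
\end{proof}

\subsection{Decoding}
The channel output is $\y_t=(\x_t\oplus\z_t,\w_t)$. The binary noise $\z$ and the side information $\w$ have an arbitrary joint law and are jointly independent of the message and the code. This model includes burst-noise channels. With i.i.d.\ pairs $(\z_t,\w_t)$ it gives the memoryless binary-input symmetric channels, such as the binary symmetric channel (BSC), the erasure channel and the binary-input Gaussian channel.

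A decoding measure $d$ gives a node $\vv$ of depth $t$ the cost $d(\x_{1:t}(\vv),\y_{1:t})\ge0$. As in \cite{Bac}, it is an \emph{accumulating error cost} (AEC) measure if $d(\x_{1:t},\y_{1:t})$ is non-decreasing in $t$ for all $\x,\y$.

The \emph{stack-based sequential decoding with give-up} (SSDGU) algorithm first inserts the children of the root in a stack. As long as at most $L$ nodes have been inserted in total, it removes a node of least cost, with ties broken by a fixed order. It outputs this node if it is terminal, and inserts its children otherwise. Once more than $L$ nodes have been inserted, it gives up, which counts as an error. The stack always holds a node on the path to each terminal node. Hence, for an AEC measure, no removed node costs more than any terminal node.

Let $N_d$ be the total number of children of the root and of the other non-terminal nodes that cost no more than $\m$. The main theorem of \cite{Bac}, which holds for every binary-input channel and AEC measure, bounds the ensemble error probability by
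\begin{equation}
\label{eq:DE}
D_{\rm E}[s,d]=\Pr(N_d\ge L)+\Pr(\text{some }\m'\ne\m\text{ costs no more than }\m).
\end{equation}
The infimum of \eqref{eq:DE} over all structures and AEC measures is $D^*_{\rm E}(n,k,L)$. Our converses cover a larger class of decoders.

\begin{definition}
A decoder for a given tree code is \emph{$L$-causal} if, for each $0\le t<n$, there is a list of at most $L$ words, determined by $\y_{1:t}$, that contains $\hat\m_{1:s(t+1)}$ whenever the decoder outputs a message $\hat\m$.
\end{definition}
The lists and the final decision may depend on the code in any way.

\begin{lemma}
\label{lem:causal}
The SSDGU algorithm with limit $L$ is $L$-causal for every measure, AEC or not.
\end{lemma}
\begin{proof}
Let $t\in\B$. Consider a run without a limit in which the children of nodes of depth $t$ are recorded instead of being inserted. This run depends only on $\y_{1:t}$. Until it stops, the actual algorithm removes nodes of depth at most $t$ in the same order, because removing a deeper node does not change the set of such nodes in the stack. Thus $\hat\m_{1:s(t+1)}$ is among the first $L$ recorded words. For $t\notin\B$, use the list of the preceding element of $\B$.
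\end{proof}

The \emph{pattern} of a node of depth $t$ is the noise word $\e\in\{0,1\}^t$ that it implies, namely the sum of its coded bits and the received bits. Order $\{0,1\}^t$ by decreasing $\Pr(\z_{1:t}=\e\mid\w_{1:t})$, breaking ties lexicographically, and write $\e'\preceq\e$ if $\e'$ does not come after $\e$. For $0\le u\le t\le n$, define the \emph{normalized rank} and the \emph{load} on the window $(u,t]$ by
\begin{align*}
U_{u,t}(\e)&=2^{-(t-u)}\,\big|\{\e'\preceq\e:\ \e'_{1:u}=\e_{1:u}\}\big|,\\
\Lambda_{u,t}(\e)&=2^{s(t+1)-s(u)}\,U_{u,t}(\e).
\end{align*}
A longer argument is truncated to $t$ bits, and an omitted argument means the true noise $\z$. Two facts will be used repeatedly.

\emph{(F1)} Given $\w$, a uniformly random continuation $\e$ of any prefix of length $u$ has $U_{u,t}(\e)\le a$ with probability at most $a$. This is immediate from the definition.

\emph{(F2)} If $u\le u'\le t'\le t$, then $\Pr(U_{u,t}>a)\le\Pr(U_{u',t'}>a)$. Indeed, given $\w_{1:t}$ and $\z_{1:u}$, the continuations with $U_{u',t'}\le a$ form at most a fraction $a$ of all continuations, by (F1). Among the sets with this property, $\{U_{u,t}\le a\}$ is the most probable.

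\begin{definition}
Let $\mathcal W=\{(u,t)\in\B^2:u\le t\}$, and choose thresholds $K_{u,t}>0$ for $(u,t)\in\mathcal W$. A pattern $\e$ of length $t'$ is \emph{admissible} if $\Lambda_{u,t}(\e)\le K_{u,t}$ for all $(u,t)\in\mathcal W$ with $t\le t'$. The \emph{window measure} $d_K$ gives this pattern the cost
\[
2\,\I_{\{\e\text{ is not admissible}\}}+\I_{\{t'=n\}}\,U_{0,t'}(\e).
\]
\end{definition}
Extensions of an inadmissible pattern are inadmissible, so $d_K$ is an AEC measure. We call a node admissible if its pattern is. Note that $|\mathcal W|\le n^2$.

\section{Main Results}
\label{sec:main}
We begin with the achievability bound on which the other results rest.

\begin{theorem}
\label{thm:bound}
Let $B=\sum_{(u,t)\in\mathcal W}K_{u,t}$, let $q\ge1$ be an integer, and put
\[
D_{\rm W}=\E\bigg[\Big[\I_{\{\z\text{ is not admissible}\}}+\sum_{u\in\B}\Lambda_{u,n}\Big]_{\le1}\bigg],
\qquad
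D_{\rm O}=2^{q(q-1)/2}\Big(\frac BL\Big)^{q}.
\]
For the random tree code with structure $s$, the SSDGU algorithm with measure $d_K$ and limit $L$ satisfies
\begin{equation}
\label{eq:bound}
\Pr(\hat\m\ne\m)\le D_{\rm W}+D_{\rm O}.
\end{equation}
Moreover, $D_{\rm E}[s,d_K]\le2D_{\rm W}+D_{\rm O}$.
\end{theorem}
\begin{proof}
A node $\vv$ of depth $t$ has the pattern $\z_{1:t}\oplus\x_{1:t}(\vv\oplus\m_{1:s(t)})$. In the counts below we therefore relabel the nodes so that $\m=\mathbf 0$. Define
\[
N=\sum_{t\in\B}2^{s(t+1)-s(t)}\,\big|\{\text{admissible nodes of depth }t\}\big|.
\]
Fix $(\z,\w)$. By (F1), Lemma~\ref{lem:span} applies to the admissible patterns of length $t\in\B$ with $a_u=K_{u,t}2^{s(u)-s(t+1)}$. Hence, for every subspace $V$,
\[
\E\big[N\mid(\G\vv')_{\vv'\in V}\big]\le|V|B.
\]
Write $N^{i+1}=N^i\cdot N$ and expand $N^i$ as a weighted sum over $i$-tuples of nodes. For each tuple, let $V$ be the span of its nodes padded with zeros. Then $|V|\le2^i$, and the admissibility of these nodes is determined by $(\G\vv')_{\vv'\in V}$. It follows that $\E[N^{i+1}]\le2^iB\,\E[N^i]$ for $i\ge0$. By induction and Markov's inequality,
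\begin{equation}
\label{eq:overflow}
\Pr(N\ge L)\le D_{\rm O}.
\end{equation}

For $u\in\B$, let $\mathcal T_u$ be the set of messages whose first nonzero bit has an index in $(s(u),s(u+1)]$. For $\m'\in\mathcal T_u$, the word $\G\m'$ is zero up to time $u$ and uniform afterwards. Let $\mathcal M_u$ be the event that $\z\oplus\G\m'\preceq\z$ for some $\m'\in\mathcal T_u$, and let $\mathcal M=\bigcup_u\mathcal M_u$. Since $|\mathcal T_u|\le2^{k-s(u)}$,
\begin{equation}
\label{eq:Mu}
\Pr(\mathcal M_u\mid\z,\w)\le[\Lambda_{u,n}]_{\le1}.
\end{equation}

Let $\mathcal A$ be the event that $\z$ is admissible. On $\mathcal A$ the true message costs at most $1$, so every node that costs no more is admissible. The number of inserted nodes is then at most $N_d\le N$. On $\mathcal A\setminus\mathcal M$ the true message is the unique terminal node of least cost. Therefore
\begin{equation}
\label{eq:events}
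\{\hat\m\ne\m\}\subseteq\mathcal A^c\cup\mathcal M\cup\{N\ge L\}.
\end{equation}
By \eqref{eq:Mu}, $\Pr(\mathcal A^c\cup\mathcal M)\le D_{\rm W}$, which proves \eqref{eq:bound}. The two terms of \eqref{eq:DE} are at most $\Pr(\mathcal A^c)+D_{\rm O}$ and $\Pr(\mathcal A^c\cup\mathcal M)$, which proves the last claim.
\end{proof}

The term $D_{\rm W}$ is an expectation over the channel alone, of the same kind as the random coding union bound \cite{PPV}. The overflow term satisfies
\begin{equation}
\label{eq:DO}
D_{\rm O}\le2^{-q(q+1)/2}\qquad\text{if }L\ge2^qB,
\end{equation}
so with the best $q$ it decays faster than every power of $L/B$. Next we show that no causal decoder gains much from noise with a large load.

\begin{lemma}
\label{lem:list}
Suppose that an $L$-causal decoder for an arbitrary tree code has error probability at most $\epsilon$. Put $L_t=L$ for $t<n$ and $L_n=1$. For $0\le u\le t\le n$ and $a>1$,
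\begin{equation}
\label{eq:list}
\Pr(\hat\m=\m,\ \Lambda_{u,t}>aL_t)\le\frac{\epsilon}{a-1}.
\end{equation}
In particular, $\Pr(\Lambda_{u,t}>2L_t)\le2\epsilon$. Both bounds also hold for ensemble averages.
\end{lemma}
\begin{proof}
For $t=n$, let the list consist of the output message, if there is one. Condition on $\m_{1:s(u)}$, $\z_{1:u}$ and $\w_{1:t}$; this fixes $\y_{1:u}$. The remaining bits of $\m_{1:s(t+1)}$ are uniform on $T=2^{s(t+1)-s(u)}$ values and independent of the noise. Let $p_1\ge p_2\ge\cdots$ be the probabilities of the $2^{t-u}$ continuations of the noise, in the order $\preceq$. Let $\alpha_i$ be the probability that $\m_{1:s(t+1)}$ is listed, given the $i$th continuation.

For each value of the message bits, the noise continuations correspond bijectively to the received words on $(u,t]$. Each received word lists at most $L_t$ values. Hence
\[
\sum_i\alpha_i\le A:=2^{t-u}L_t/T .
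\]
The event $\Lambda_{u,t}>aL_t$ means that $i>aA$. If there is such an index, let $i_0$ be the smallest one. Then
\[
\sum_{i\ge i_0}p_i\alpha_i\le p_{i_0}A,
\qquad
\sum_ip_i(1-\alpha_i)\ge p_{i_0}(i_0-A)\ge(a-1)p_{i_0}A .
\]
After averaging, the probability that the true prefix is listed and $\Lambda_{u,t}>aL_t$ is at most $1/(a-1)$ times the probability that it is not listed. Correct decoding requires it to be listed, so \eqref{eq:list} follows. For the second claim, take $a=2$ and add $\Pr(\hat\m\ne\m)$. Both bounds are linear in $\epsilon$ and can be averaged over codes.
\end{proof}

This settles the choice of the measure in the following sense.

\begin{theorem}
\label{thm:measure}
Suppose that $L$-causal decoders, one for each $\G$, achieve ensemble error probability at most $\epsilon\in(0,1)$ with the structure $s$. Let $0<\delta\le1$, $W=|\mathcal W|$, and
\[
K_{u,t}=\Big(1+\frac{2W}\delta\Big)L,\qquad q=\Big\lceil\sqrt{2\log\tfrac{2}{\delta\epsilon}}\,\Big\rceil .
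\]
Then the SSDGU algorithm with measure $d_K$ and any limit $L'\ge2^qW(1+2W/\delta)L$ has ensemble error probability at most $(1+\delta)\epsilon$.
\end{theorem}
\begin{proof}
Sum \eqref{eq:list} over $\mathcal W$ with $a=1+2W/\delta$. This gives $\Pr(\{\hat\m=\m\}\cap\mathcal A^c)\le\delta\epsilon/2$ for the given decoders, and hence
\begin{equation}
\label{eq:restricted}
\Pr(\{\hat\m=\m\}\cap\mathcal A)\ge1-(1+\delta/2)\epsilon .
\end{equation}
Given $\G$ and $\y$, the posterior probability of a message with pattern $\e$ is proportional to $\Pr(\z=\e\mid\w)$. The left side of \eqref{eq:restricted} is therefore maximized by choosing a most likely admissible message whenever one exists. The SSDGU algorithm with measure $d_K$ and no limit does this, so it also satisfies \eqref{eq:restricted}. On $\mathcal A$, the limit $L'$ changes its output only if $N\ge L'$. By \eqref{eq:overflow} and \eqref{eq:DO}, this has probability at most $2^{-q^2/2}\le\delta\epsilon/2$.
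\end{proof}

A fixed nonzero message has the zero codeword with probability at least $2^{-n}$, so $\epsilon\ge2^{-n-1}$. For fixed $\delta$, the required ratio $L'/L$ is thus always $2^{O(\sqrt n)}$. It is polynomial in $n$ when $1/\epsilon$ is.

To optimize the structure, we also need a converse for the terms $\Lambda_{u,n}$ in $D_{\rm W}$.

\begin{lemma}
\label{lem:tail}
If some decoding rule achieves ensemble error probability at most $\epsilon$, then $\E\big[[\Lambda_{u,n}]_{\le1}\big]\le38n\epsilon$ for every $u$ with $s(u)<k$.
\end{lemma}
\begin{proof}
If $u\notin\B$, moving $u$ to the next element of $\B$ leaves $s(u)$ unchanged and, by (F2), does not decrease the expectation. So let $u\in\B$, and put $\nu=2^{k-s(u)-(n-u)}$.

One maximum likelihood decoder selects the codeword whose pattern comes first, and then a uniformly random message with this codeword. Given $\mathcal M$, it fails with probability at least $1/2$. Hence $\Pr(\mathcal M)\le2\epsilon$.

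Call $\e\in\{0,1\}^n$ \emph{regular} if $\Lambda_{v,n}(\e)\le2$ for all $v\in\B$. Every decoder is $2^k$-causal, so Lemma~\ref{lem:list} with $t=n$ gives $\pi:=\Pr(\z\text{ is irregular})\le2n\epsilon$. Split the patterns $\e\preceq\z$ with $\e_{1:u}=\z_{1:u}$ into the set $S$ of regular ones and the set $S'$ of irregular ones. Then $\Lambda_{u,n}=\nu|S|+\nu|S'|$.

Fix $(\z,\w)$, and let $X$ count the $\m'\in\mathcal T_u$ with $\z\oplus\G\m'\in S$. Since $|\mathcal T_u|\ge2^{k-s(u)-1}$, we have $\E[X]\ge\nu|S|/2$. By (F1), Lemma~\ref{lem:span} applies with $t=n$, $V=\{\mathbf 0,\m'\}$ and $a_v=2^{1+s(v)-k}$. It gives $\E[X\mid\G\m']\le4(n+1)\le8n$, and therefore $\E[X^2]\le8n\,\E[X]$. By the Cauchy--Schwarz inequality, $\Pr(X\ge1)\ge\nu|S|/(16n)$. As $X\ge1$ implies $\mathcal M$, averaging over $(\z,\w)$ gives $\E[\nu|S|]\le32n\epsilon$.

Given $\w$, every pattern in $S'$ is at least as probable as $\z$, and at most $2/\nu$ regular patterns share a prefix of length $u$. Exchanging the sums over the regular $\z$ and the irregular $\e$ gives $\E[\nu|S'|\,\I_{\{\z\text{ is regular}\}}]\le2\pi$. In total, $\E\big[[\Lambda_{u,n}]_{\le1}\big]\le\pi+32n\epsilon+2\pi\le38n\epsilon$.
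\end{proof}

The normalized ranks do not depend on $s$, so the requirements on $s$ are difference constraints. Fix $K\ge2$ and $\eta\in(0,1)$. For $0\le u\le t<n$, let $a(u,t)$ be the largest integer $a$ with $\Pr(2^aU_{u,t}>K)\le\eta$. For $0\le u\le n$, let $b(u)$ be the largest integer $b\ge1$ with $\E\big[[2^bU_{u,n}]_{\le1}\big]\le\eta$, or $0$ if there is none. Define $\sigma(0)=0$ and
\begin{equation}
\label{eq:recursion}
\sigma(t+1)=\min_{0\le u\le t}\{\sigma(u)+a(u,t)\},
\qquad
k^*(K,\eta)=\min_{0\le u\le n}\{\sigma(u)+b(u)\}.
\end{equation}

\begin{theorem}
\label{thm:structure}
(a) If $1\le k\le k^*(K,\eta)$, then $s=\min\{k,\sigma\}$ is a tree structure. With all thresholds equal to $K$, an integer $q\ge1$ and a limit of at least $2^qn^2K$, the SSDGU algorithm has ensemble error probability at most $2n^2\eta+2^{-q(q+1)/2}$.

(b) If $L$-causal decoders achieve ensemble error probability at most $\epsilon<1/(38n)$ with some structure for $k$ message bits, then $k\le k^*(2L,38n\epsilon)$.
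\end{theorem}
\begin{proof}
(a) We have $a(u,t)\ge1$, and $a(u,t)$ is non-decreasing in $t$ by (F2). Hence $\sigma$ is non-decreasing and $\sigma(1)\ge1$. Also $b(n)=0$, so $\sigma(n)\ge k$. Thus $s$ is a tree structure. By \eqref{eq:recursion}, $s(t+1)-s(u)\le a(u,t)$ on every window, and $1\le k-s(u)\le b(u)$ for $u\in\B$. So $D_{\rm W}\le(n^2+n)\eta$, and the claim follows from \eqref{eq:bound} and \eqref{eq:DO}.

(b) Take $K=2L$ and $\eta=38n\epsilon$. Lemma~\ref{lem:list} gives $s(t+1)\le s(u)+a(u,t)$, so $s\le\sigma$ by induction on $t$. Lemma~\ref{lem:tail} gives $k\le s(u)+b(u)\le\sigma(u)+b(u)$ for every $u$.
\end{proof}

Consequently, whenever some structure achieves $\epsilon$ with limit $L$, the recursion returns one that achieves $O(n^3\epsilon)$ with limit $O\big(n^22^{\sqrt{2\log(1/\epsilon)}}L\big)$. Once $a$ and $b$ are tabulated, it takes $O(n^2)$ operations.

We now solve the constraints asymptotically. From here on, the pairs $(\z_t,\w_t)$ are i.i.d., $P(z|w)$ is the conditional law of the noise, and the Bhattacharyya parameter
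$\beta=\E\big[2\sqrt{P(0|\w_1)P(1|\w_1)}\big]$
lies in $(0,1)$. This excludes only noiseless and useless channels. Gallager's function is
\[
E_0(\rho)=\rho-\log\E\bigg[\Big(\sum_{z}P(z|\w_1)^{\frac1{1+\rho}}\Big)^{1+\rho}\bigg].
\]
It is smooth, increasing and strictly concave on $[0,\infty)$, with $E_0(0)=0$, $E_0'(0)=C\le1$ and $E_0''(0)<0$ \cite{Gallager}. By the inequality of arithmetic and geometric means, $E_0\le\log(1/\beta)$. Hence $E_0'(\rho)$ and $E_0(\rho)/\rho$ both decrease from $C$ to $0$. The cutoff rate is $R_0=E_0(1)=1-\log(1+\beta)$, and the critical rate is $R_{\rm cr}=E_0'(1)$. The exponents $E_{\rm r}(R)$ and $E_{\rm sp}(R)$ are the suprema of $E_0(\rho)-\rho R$ over $0<\rho\le1$ and over $\rho>0$, respectively. They agree exactly when $R\ge R_{\rm cr}$.

The law of $U_{u,t}$ now depends only on $\ell=t-u$, and we write $U_\ell$ for such a variable. Ar{\i}kan's guessing inequalities \cite{Arikan}, applied for each value of the side information, state that
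\begin{equation}
\label{eq:arikan}
(1+\ell)^{-\rho}\,2^{-\ell E_0(\rho)}\le\E[U_\ell^\rho]\le2^{-\ell E_0(\rho)},\qquad\rho>0 .
\end{equation}
They imply a large deviation bound of a known type \cite{CD}, which we derive for completeness.

\begin{lemma}
\label{lem:ld}
If $\rho>0$ and $r>E_0'(\rho)$, then
$\liminf_{\ell\to\infty}\frac1\ell\log\Pr(U_\ell>2^{-\ell r})\ge\rho E_0'(\rho)-E_0(\rho)$.
\end{lemma}
\begin{proof}
For small $h\in(0,\rho)$ we have $hr+E_0(\rho-h)>E_0(\rho)$. By \eqref{eq:arikan}, the event $U_\ell\le2^{-\ell r}$ contributes at most $2^{-\ell(hr+E_0(\rho-h))}$ to $\E[U_\ell^\rho]$, which is a vanishing fraction. H\"older's inequality on the complementary event gives
\[
2^{-\ell E_0(\rho)-o(\ell)}\le2^{-\ell E_0(\rho+h)\frac{\rho}{\rho+h}}\Pr(U_\ell>2^{-\ell r})^{\frac h{\rho+h}} .
\]
The lower limit is thus at least $\rho\,(E_0(\rho+h)-E_0(\rho))/h-E_0(\rho)$. Let $h\to0$.
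\end{proof}

We use three weight functions $c_{\rm r},c_{\rm ex},c_{\rm sp}$, for random coding, expurgation and sphere packing. All three equal $1$ for $\rho\le1$. For $\rho>1$, let
\[
c_{\rm r}(\rho)=E_0(\rho)/R_0,\qquad c_{\rm ex}(\rho)=\rho\,\theta(\rho),\qquad c_{\rm sp}(\rho)=1,
\]
where $\theta(\rho)\in(0,1)$ solves $1-\log(1+\beta^\theta)=E_0(\rho)/\rho$. The left side is strictly concave in $\theta$ and increases from $0$ to $R_0$ on $[0,1]$. It therefore exceeds $\theta R_0$ on $(0,1)$, and so $c_{\rm ex}(\rho)<c_{\rm r}(\rho)$ for $\rho>1$. For each subscript $\bullet$, and with $j$ ranging over integers, define
\begin{equation}
\label{eq:Gamma}
\Gamma_\bullet(R,\lambda)=\min_{0\le j<R/\lambda}\ \sup_{\rho>0}\ \frac{E_0(\rho)-\rho(R-j\lambda)}{j+c_\bullet(\rho)} .
\end{equation}

\begin{theorem}
\label{thm:exponent}
Consider a memoryless binary-input symmetric channel with $0<\beta<1$. Let $0<R<C$ and $\lambda>0$, with $R/\lambda$ not an integer. Put $k=\lfloor nR\rfloor$ and $L=\lfloor2^{n\lambda}\rfloor$.

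(a) We have
\[
\lim_{n\to\infty}-\frac1n\log D^*_{\rm E}(n,k,L)=\Gamma_{\rm r}(R,\lambda).
\]
The least ensemble error probability over all structures and $L$-causal decoders has the same exponent, and the SSDGU algorithm with a window measure attains it.

(b) There are linear tree codes for which the SSDGU algorithm with a window measure and limit $L$ has error probability at most $2^{-n\Gamma_{\rm ex}(R,\lambda)+o(n)}$.

(c) Every tree code with an $L$-causal decoder has error probability at least $2^{-n\Gamma_{\rm sp}(R,\lambda)-o(n)}$.
\end{theorem}
\begin{proof}
Let $c$ be one of the weight functions and $\Gamma$ the corresponding value of \eqref{eq:Gamma}. For a target exponent $E>0$ and $\tau\ge0$, put
\[
f(\tau)=\sup_{\rho>0}\frac{\tau E_0(\rho)-E}{\rho},\qquad
g(\tau)=\sup_{\rho>0}\frac{\tau E_0(\rho)-c(\rho)E}{\rho}.
\]
Both functions are convex, non-decreasing and $1$-Lipschitz. Since $c(\rho)/\rho\to0$ as $\rho\to\infty$, they vanish at $0$ and are non-negative. The idea is that a window of length $n\tau$ can carry $n(\lambda+f(\tau))$ message bits, whereas a final window can carry only $ng(\tau)$.

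\emph{Step 1: the structure.} Let $c\in\{c_{\rm r},c_{\rm ex}\}$ and $0<E<\Gamma$. Whenever $j\ge0$ is an integer, $\tau,\tau_0\ge0$ and $j\tau+\tau_0=1$, using the same $\rho$ in $f$ and $g$ shows that
\begin{equation}
\label{eq:weak}
jf(\tau)+g(\tau_0)\ge H_j:=\sup_{\rho>0}\frac{E_0(\rho)-(j+c(\rho))E}{\rho}.
\end{equation}
For $j<R/\lambda$, the inequality $E<\Gamma$ gives $H_j>R-j\lambda$. Every other $j$ satisfies $j\lambda\ge\lceil R/\lambda\rceil\lambda>R$. Hence there are $\lambda'\in(0,\lambda)$ and $\delta>0$ such that, for all these $j,\tau,\tau_0$,
\begin{equation}
\label{eq:slack}
j\lambda'+jf(\tau)+g(\tau_0)\ge R+2\delta .
\end{equation}
Define
\begin{equation}
\label{eq:profile}
F(\tau)=\min_{j\ge1}\ j\big(\lambda'+f(\tau/j)\big),\qquad
s(t)=\min\{k,\lfloor nF(t/n)\rfloor\},\quad1\le t\le n.
\end{equation}
The function $F$ is non-decreasing and at least $\lambda'$, and $F(1)>R$ by \eqref{eq:slack}. So $s$ is a tree structure for large $n$.

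For $\tau\le\tau'$, convexity gives $(j+1)f(\tau'/(j+1))\le jf(\tau/j)+f(\tau'-\tau)$. Hence $F(\tau')\le F(\tau)+\lambda'+f(\tau'-\tau)$. Also $F(\tau')\le\lambda'+f(\tau')$, which covers the windows starting at $0$. Allowing one bit for rounding and one for the Lipschitz bound, we obtain
\begin{equation}
\label{eq:window}
s(t+1)-s(u)\le n\lambda'+nf\Big(\frac{t-u}n\Big)+2,\qquad0\le u\le t<n .
\end{equation}
For $u\in\B$ we have $s(u)<k$, and \eqref{eq:slack} gives $k-s(u)\le ng(1-u/n)-2n\delta+1$; for $u=0$, use $j=0$. So, for large $n$, each $u\in\B$ has a $\rho_u>0$ with
\begin{equation}
\label{eq:final}
k-s(u)+n\delta\le\frac{(n-u)E_0(\rho_u)-nc(\rho_u)E}{\rho_u}.
\end{equation}

\emph{Step 2: achievability.} Set all thresholds to $K=2^{n\lambda'+3}$. For a window of length $\ell=t-u$, choose $\rho$ within $1/n$ of the supremum defining $f(\ell/n)$. By \eqref{eq:window}, Markov's inequality and \eqref{eq:arikan},
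\[
\Pr(\Lambda_{u,t}>K)\le\Pr\big(2^{nf(\ell/n)-1}U_\ell>1\big)\le2^{\rho(nf(\ell/n)-1)-\ell E_0(\rho)}\le2^{-nE}.
\]
Thus $\Pr(\mathcal A^c)\le n^22^{-nE}$. With $q=\lceil\sqrt{2nE}\rceil$ we have $L\ge2^qn^2K$ for large $n$, so $D_{\rm O}\le2^{-nE}$. If $\rho_u\le1$, then \eqref{eq:arikan} and \eqref{eq:final} give
\begin{equation}
\label{eq:small}
\E\big[[\Lambda_{u,n}]_{\le1}\big]\le\E[\Lambda_{u,n}^{\rho_u}]\le2^{-nE}.
\end{equation}

Suppose that $c=c_{\rm r}$. If $\rho_u>1$, the right side of \eqref{eq:final} equals $(E_0(\rho_u)/\rho_u)(n-u-nE/R_0)$. It is positive, so it increases when $\rho_u$ is replaced by $1$. Hence \eqref{eq:small} holds for all $u\in\B$, and $D_{\rm W}\le2n^22^{-nE}$. By Theorem~\ref{thm:bound}, the error probability and $D_{\rm E}[s,d_K]$ are both at most $5n^22^{-nE}$. Letting $E\uparrow\Gamma$ proves the achievability part of (a).

Suppose that $c=c_{\rm ex}$, and put $Q_u=\Pr(\mathcal M_u\mid\G)$. The Bhattacharyya bound gives $Q_u\le\sum_{\m'\in\mathcal T_u}\beta^{{\rm wt}(\G\m')}$, where ${\rm wt}$ is the Hamming weight. If $\rho_u>1$ and $\theta=\theta(\rho_u)$, then the subadditivity of $a\mapsto a^\theta$ and \eqref{eq:final} give
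\[
\E[Q_u^\theta]\le2^{k-s(u)}\Big(\frac{1+\beta^\theta}2\Big)^{n-u}
=2^{k-s(u)-(n-u)E_0(\rho_u)/\rho_u}\le2^{-n\delta-n\theta E}.
\]
So, with probability at least $1-n2^{-n\delta}$, all these $Q_u$ are at most $2^{-nE}$. By \eqref{eq:overflow}, \eqref{eq:Mu} and \eqref{eq:small}, the sum of the other $Q_u$ and of $\Pr(N\ge L\mid\G)$ has mean at most $(n+1)2^{-nE}$. It is at most twice this bound with probability at least $1/2$. For large $n$, some $\G$ has both properties. Since $\mathcal A$ does not depend on $\G$, \eqref{eq:events} shows that this code has error probability $O(n^22^{-nE})$. This proves (b).

\emph{Step 3: an obstructing partition.} Now let $c\in\{c_{\rm r},c_{\rm sp}\}$ and $E>\Gamma$, and let $j$ attain the minimum in \eqref{eq:Gamma}. The fraction defining $H_j$ is at most $R-j\lambda-(E-\Gamma)/\rho$. It is also at most $E_0(\rho)/\rho$, which tends to $0$. Therefore $H_j<R-j\lambda$.

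We claim that equality holds in \eqref{eq:weak} for some $\tau,\tau_0$. This is clear for $j=0$. For $j\ge1$, change the variable to $r=E_0(\rho)/\rho\in(0,C)$. The function $\phi(r)=1/\rho$ is convex and increasing, as it is the inverse of the concave increasing function $a\mapsto aE_0(1/a)$. The function $\phi_0(r)=c(\rho)/\rho$ equals $\phi(r)$ or $\max\{\phi(r),r/R_0\}$, so it is also convex and increasing. We have
\[
jf\Big(\frac{1-\tau_0}j\Big)+g(\tau_0)=\sup_{r,r_0}\big\{(1-\tau_0)r+\tau_0r_0-jE\phi(r)-E\phi_0(r_0)\big\}.
\]
The expression in braces is continuous, affine in $\tau_0\in[0,1]$ and concave in $(r,r_0)$. By the minimax theorem \cite{Sion}, the minimum over the compact range of $\tau_0$ can be taken first. The result is $\sup_{r,r_0}\{\min\{r,r_0\}-jE\phi(r)-E\phi_0(r_0)\}$. By monotonicity we may take $r=r_0$, which gives $H_j$ and proves the claim.

By continuity, we can now choose $\tau,\tau_0>0$ with $j\tau+\tau_0=1$, and numbers $\xi>f(\tau)$ and $\xi_0>g(\tau_0)$, such that $j(\lambda+\xi)+\xi_0<R$. Divide the block into $j$ windows of length $\ell=\lfloor n\tau\rfloor$ and a final window of length $\ell_0=n-j\ell$. For large $n$, every structure increases by at least $n(\lambda+\xi)+1$ on one of the first $j$ windows, or by at least $n\xi_0+1$ on the final one. Let $\epsilon$ be the error probability under $L$-causal decoding. In the two cases, Lemma~\ref{lem:list} gives, respectively,
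\begin{equation}
\label{eq:cases}
2\epsilon\ge\Pr(U_\ell>2^{-n\xi}),\qquad2\epsilon\ge\Pr(U_{\ell_0}>2^{-n\xi_0}).
\end{equation}
For the ensemble in the second case, Lemma~\ref{lem:tail} also gives
\begin{equation}
\label{eq:case3}
38n\epsilon\ge\E\big[[2^{n\xi_0}U_{\ell_0}]_{\le1}\big].
\end{equation}

\emph{Step 4: the converse.} Choose $\xi'\in(f(\tau),\xi)$, so that $\tau E_0(\rho)-\rho\xi'<E$ for all $\rho>0$. If $\xi'<\tau C$, let $\rho$ solve $\tau E_0'(\rho)=\xi'$. Otherwise, take $\rho\in(0,1]$ so small that $\tau E_0(\rho)<E$. In both cases,
\[
E_0'(\rho)<\xi/\tau,\qquad\tau\big(E_0(\rho)-\rho E_0'(\rho)\big)<E .
\]
Lemma~\ref{lem:ld}, with $r$ between $E_0'(\rho)$ and $\xi/\tau$, shows that the first probability in \eqref{eq:cases} is at least $2^{-nE}$ for large $n$. For $c=c_{\rm sp}$ we have $g=f$, so the same holds for the second. Letting $E\downarrow\Gamma$ proves (c).

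For $c=c_{\rm r}$, it remains to bound \eqref{eq:case3}. Choose $\xi'\in(g(\tau_0),\xi_0)$, so that $\tau_0E_0(\rho)-\rho\xi'<E$ for $0<\rho\le1$. If $\xi'\ge\tau_0R_{\rm cr}$, the preceding argument uses only $\rho\le1$. It gives $\Pr(U_{\ell_0}>2^{-n\xi_0})\ge2^{-nE}$, and this probability is a lower bound on the right side of \eqref{eq:case3}. If $\xi'<\tau_0R_{\rm cr}$, take $r>R_{\rm cr}$. By Lemma~\ref{lem:ld} with $\rho=1$, the right side of \eqref{eq:case3} is at least
\[
2^{n\xi'-\ell_0r}\Pr(U_{\ell_0}>2^{-\ell_0r})\ge2^{-n(\tau_0R_0-\xi'+\tau_0(r-R_{\rm cr}))-o(n)}.
\]
For $r$ close to $R_{\rm cr}$ and large $n$, this is at least $2^{-nE}$. Thus every structure has ensemble error probability at least $2^{-nE}/(38n)$ under $L$-causal decoding. By Lemma~\ref{lem:causal}, this includes the SSDGU algorithm, whose error probability is at most $D_{\rm E}[s,d]$. Letting $E\downarrow\Gamma$ completes the proof of (a).
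\end{proof}

The integer $j$ in \eqref{eq:Gamma} counts the windows in the worst partition of the block. Each of them lets the decoder absorb $n\lambda$ more bits by search, but a burst of noise in any one of the $j+1$ parts is enough to cause a failure. Our last result compares the three exponents.

\begin{theorem}
\label{thm:consequences}
Let the channel be as in Theorem~\ref{thm:exponent}, $0<R<C$ and $\lambda>0$.

(a) If the minimum of $E_{\rm r}(R-j\lambda)/(j+1)$ over $0\le j<R/\lambda$ is attained at some $j$ with $R-j\lambda\ge R_{\rm cr}$, then
\begin{equation}
\label{eq:simple}
\Gamma_{\rm r}(R,\lambda)=\Gamma_{\rm sp}(R,\lambda)=\min_{0\le j<R/\lambda}\frac{E_{\rm sp}(R-j\lambda)}{j+1}.
\end{equation}
There is an $R_1<C$ such that this holds for all $R\in(R_1,C)$ and all $\lambda$.

(b) Suppose that $2E_{\rm r}(R)\le E_{\rm r}(R_{\rm cr})$, and define $\lambda^*$ by $E_{\rm r}(R-\lambda^*)=2E_{\rm r}(R)$. Then $\Gamma_{\rm r}(R,\lambda)=E_{\rm r}(R)$ for $\lambda\ge\lambda^*$, and $\Gamma_{\rm sp}(R,\lambda)<E_{\rm r}(R)$ for $\lambda<\lambda^*$. As $R\uparrow C$, $\lambda^*\sim(\sqrt2-1)(C-R)$.

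(c) If $R<R_0$, then $\Gamma_{\rm ex}(R,\lambda)>\Gamma_{\rm r}(R,\lambda)$ for all sufficiently small $\lambda$.
\end{theorem}
\begin{proof}
(a) Put $e_j=E_{\rm r}(R-j\lambda)/(j+1)$. Restricting $\rho$ to $(0,1]$ shows that $\min_je_j\le\Gamma_{\rm r}\le\Gamma_{\rm sp}$. The hypothesis makes the two ends equal, which gives \eqref{eq:simple}.

Now let $\Delta=C-R$ be small. If $\lambda\ge\Delta$, the convexity of $E_{\rm r}$ and $E_{\rm r}(C)=0$ give $E_{\rm r}(R-j\lambda)\ge(j+1)E_{\rm r}(R)$, so $j=0$ is a minimizer. If $\lambda<\Delta$, then $j=\lceil\Delta/\lambda\rceil-1$ gives $e_j\le\lambda E_{\rm r}(C-2\Delta)/\Delta$. On the other hand, every $j$ with $0<R-j\lambda<R_{\rm cr}$ has $(j+1)\lambda<C$, and so $e_j\ge\lambda E_{\rm r}(R_{\rm cr})/C$. Since $E_{\rm r}(C-2\Delta)=o(\Delta)$, no such $j$ is a minimizer once $\Delta$ is below a constant that does not depend on $\lambda$.

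(b) Here $R>R-\lambda^*\ge R_{\rm cr}$. For $\lambda\ge\lambda^*$ and $1\le j<R/\lambda$, convexity gives
\[
E_{\rm r}(R-j\lambda)\ge E_{\rm r}(R)+j\big(E_{\rm r}(R-\lambda)-E_{\rm r}(R)\big)\ge(j+1)E_{\rm r}(R),
\]
so (a) applies with $j=0$. For $\lambda<\lambda^*$, the term $j=1$ gives $\Gamma_{\rm sp}\le E_{\rm r}(R-\lambda)/2<E_{\rm r}(R)$. The last claim follows from $E_{\rm r}(C-\Delta)\sim\Delta^2/(2|E_0''(0)|)$.

(c) Let $\rho^*>1$ solve $E_0(\rho)=\rho R$, and put $r^*=E_0'(\rho^*)<\min\{R,R_{\rm cr}\}$. With $r=R-j\lambda$, the fraction in \eqref{eq:Gamma} is
\begin{equation}
\label{eq:fraction}
\lambda\,\frac{E_0(\rho)-\rho r}{R-r+\lambda c(\rho)} .
\end{equation}
Choosing $j$ so that $r\to r^*$ shows that $\limsup_{\lambda\to0}\Gamma_{\rm r}/\lambda\le E_{\rm sp}(r^*)/(R-r^*)=\rho^*$.

We always have $\Gamma_{\rm ex}\ge\Gamma_{\rm r}$. Suppose that equality holds along a sequence $\lambda\to0$. A minimizer $j$ for $\Gamma_{\rm ex}$ is then also one for $\Gamma_{\rm r}$. Its supremum for $c_{\rm r}$ is positive and attained. It must be attained at some $\rho\le1$, because $c_{\rm ex}<c_{\rm r}$ elsewhere. Thus $\Gamma_{\rm r}/\lambda=E_{\rm r}(r)/(R-r+\lambda)$. Along a subsequence $r\to\bar r$, and the bound above forces $\bar r<R$ and $E_{\rm r}(\bar r)\le\rho^*(R-\bar r)$. Since $\Gamma_{\rm r}$ is at least \eqref{eq:fraction} for each fixed $\rho$, the limit also gives $E_{\rm r}(\bar r)\ge E_{\rm sp}(\bar r)$. Hence $\bar r\ge R_{\rm cr}>r^*$. By strict concavity,
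$E_{\rm r}(\bar r)=E_{\rm sp}(\bar r)>E_0(\rho^*)-\rho^*\bar r=\rho^*(R-\bar r)$, a contradiction.
\end{proof}

In the setting of part (b), the constant-rate exponent $\max_{0<\rho\le1}\min\{\rho\lambda,E_0(\rho)-\rho R\}$ reaches $E_{\rm r}(R)$ only at $\lambda=E_{\rm r}(R)/|E_{\rm r}'(R)|$. Since $E_{\rm r}$ is strictly convex on $[R_{\rm cr},C]$, this value is strictly larger than $\lambda^*$.

\section{Numerical Examples}
\label{sec:num}
We first evaluate Theorem~\ref{thm:bound} for $(128,64)$-random tree codes on the BSC with $p=0.03$, one of the settings of \cite{Bac}. The design is simple and has not been optimized. Ten bits arrive at time $1$, and six bits arrive at each of the times $11,21,\dots,91$, so that $\B=\{0,10,\dots,90\}$. A window of length $10j$ passes its test if it contains at most $\omega_j$ disagreements with the received word. This corresponds to $K_{u,u+10j}=\kappa_j$ for $u>0$ and $K_{0,10j}=16\kappa_j$, where
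\[
\kappa_j=2^{6-4j}\sum_{i\le\omega_j}\binom{10j}{i}.
\]
Table~\ref{tab} lists $\omega_j$, together with upper bounds on $\kappa_j$ and on $\pi_j=\Pr({\rm Bin}(10j,p)>\omega_j)$.

\begin{table}[h]
\centering
\begin{tabular}{|l|r|r|r|r|r|r|r|r|r|r|}
\hline
$j$&0&1&2&3&4&5&6&7&8&9\\ \hline
$\omega_j$&0&5&6&6&7&8&9&9&10&10\\ \hline
$\kappa_j$&64&2552&15115&12004&22698&39980&67841&18077&28475&6066\\ \hline
$10^5\pi_j$&0&0.014&0.13&2.43&2.15&1.63&1.14&4.54&2.77&8.35\\ \hline
\end{tabular}
\caption{Window tests for a $(128,64)$-random tree code on the BSC with $p=0.03$.}
\label{tab}
\end{table}

The table gives $B=\sum_j(25-j)\kappa_j<4.15\times10^6$ and $\Pr(\mathcal A^c)\le\sum_j(10-j)\pi_j<7.2\times10^{-4}$. For $L=10^8$ and $q=5$, we get $D_{\rm O}<1.3\times10^{-4}$. By \eqref{eq:arikan}, $\E\big[[\Lambda_{u,n}]_{\le1}\big]\le2^{\rho(k-s(u))-(n-u)E_0(\rho)}$ for $0<\rho\le1$. We use $\rho=2/3$ for $u=0$ and $\rho=1$ otherwise, with $E_0(2/3)>0.4290$ and $E_0(1)>0.5765$. These terms sum to less than $5.2\times10^{-4}$. Hence
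\[
\Pr(\hat\m\ne\m)<1.4\times10^{-3}\qquad\text{for }L=10^8 .
\]
The best bounds reported in \cite{Bac} for this channel are $2.7\times10^{-3}$, $1.7\times10^{-3}$ and $1.3\times10^{-3}$, for $L=10^9$, $10^{10}$ and $10^{11}$. We thus improve on the second of these with a limit that is $100$ times smaller. Part of the gain comes from the choice $\rho=2/3$. With $\rho=1$ throughout, our bound at $L=10^8$ is $2.3\times10^{-3}$.

For an asymptotic example, take the BSC with $p=0.05$ and $R=1/2$, where $E_{\rm r}(R)\approx0.0414$. The constant-rate exponent reaches this value at $\lambda\approx0.101$. The structure \eqref{eq:profile} reaches it at $\lambda^*\approx0.082$, and no tree code does so with a smaller $\lambda$ under causal decoding.

\section{Conclusion}
\label{sec:conc}
We gave an achievability bound for random tree codes under a hard computational limit, with a decoding measure and a branching structure that are provably close to optimal on additive-noise channels. For memoryless symmetric channels and $R/\lambda$ not an integer, this determines the exponent of the optimization problem posed in \cite{Bac}. Near capacity, it also determines the best exponent of all tree codes under causal decoding.

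The best exponent of arbitrary tree codes remains open where $\Gamma_{\rm ex}<\Gamma_{\rm sp}$. For $\lambda>R$, this is the classical problem of the reliability function at low rates. We have not treated asymmetric channels or the limit at integer values of $R/\lambda$.

As in \cite{Bac}, we count node checks and do not charge for evaluating the measure. On the BSC, the tests of Section~\ref{sec:num} only compare Hamming weights with a table. On general channels, exact ranks may be expensive to compute, and cheaper tests with the same guarantees would be useful.

\end{document}
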